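# The Exponent 2/3 for Low-Rank SVM: A Rounding Algorithm and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolf, Jhuang and Hazan proposed classifying matrices with hyperplanes of low rank, and gave iterative methods that search for such hyperplanes. We ask how low a rank any efficient method can guarantee.

Suppose that $N$ matrices of Frobenius norm at most one are separated with margin $\gamma$ by a hyperplane of rank $k$. We give a randomized polynomial-time algorithm that finds a separator of rank $O(\log N+(k\log N/\gamma^2)^{1/3})$. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time algorithm limited to rank $(k/\gamma^2)^{1/3-\varepsilon}$ can guarantee even 51% training accuracy. For $k=1$, the worst case thus passes from guessing to perfect separation at rank about $\gamma^{-2/3}$.

Under the same assumption we also determine the accuracy below this threshold. At output rank $r\ge\max(k,2)$, the best advantage over guessing that can be guaranteed is $\gamma r^{3/2}/\sqrt k$, up to a logarithm and a factor $r^\varepsilon$.

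## 1. Introduction

A linear classifier of $n\times m$ images has the form $\mathrm{sign}(\langle W,X\rangle-b)$, where $\langle W,X\rangle=tr(W^\top X)$. Wolf, Jhuang and Hazan [18] showed that the constraint $rank(W)\le k$ gives VC dimension $O(k(n+m)\log(k(n+m)))$. They then formulated two low-rank SVM problems and treated them with iterative algorithms, without a guarantee on the solution reached.

Their generalization bound is useful to the extent that a good classifier of low rank can be found. We therefore assume that the data have a separator of rank $k$ and margin $\gamma$, allow the algorithm rank $r$, and ask what training accuracy it can achieve. As in their SVM objective, norms are Frobenius norms. The answer is governed by one quantity,

$$\beta=\frac{\gamma\, r^{3/2}}{\sqrt{\min(k,r)}}. \qquad (1)$$

For $r\ge2$, a randomized polynomial-time algorithm separates all $N$ examples once $\beta$ exceeds a constant times $\log N$. When $\beta\le1$, its expected accuracy is $\frac12+\Omega(\beta/\log(2/\beta))$ (Theorem 2).

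Our main result is that the exponents in (1) cannot be improved (Theorem 4 and Corollary 1). For $r\ge k$ a perfect classifier exists, but no polynomial-time algorithm improves the advantage $\beta$ by a factor $r^\varepsilon$, unless NP has randomized quasi-polynomial algorithms. Under the same assumption, a rank-one separator of $n\times n$ matrices does not enable us to find a classifier of rank $n^{1-\varepsilon}$ with 51% accuracy. For $r\le k/2$, an unconditional example shows that (1) is correct up to logarithms (Proposition 3).

The lower bound has to reach a specific margin, about $r^{-3/2}$ when $k=1$, so a reduction with an unspecified polynomial loss would not suffice. We construct linear equations for which every solution, even an approximate one with entries of either sign, must use almost all the variables on a logarithmic scale. Random combinations of these equations then serve as noise. The true separator cancels the noise exactly, and a low-rank classifier can nearly cancel it only if a given formula is satisfiable.

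### 1.1. Related Work

Khavari and Rabusseau [12] remove the logarithm from the VC bound of [18] and give lower bounds. Their results concern the number of examples rather than computation.

Amaldi and Kann [2] show that the sparsest solution of linear inequalities cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. Foster *et al.* [8] prove a similar bound for approximate sparse regression. Guruswami *et al.* [10] study matrix subspaces that contain a rank-one matrix, over finite fields of characteristic two. They exclude finding rank $2^{\log^{1-\varepsilon}n}$ under the quasi-polynomial assumption, and rank $n^{c/\log\log n}$ under a stronger one. Chawin and Haviv [5] prove NP-hardness for real matrix completion with additive errors. These works do not determine the rank attainable at a given margin.

Feldman *et al.* [7] and Guruswami and Raghavendra [9] show that accuracy $\frac12+\varepsilon$ is hard for general hyperplanes on noisy data. Our data are noise free. We borrow their device of turning combinations of equations into pairs of examples.

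The nuclear norm is a standard substitute for rank [16], also in SVM [13]. Truncating its solution gives a separator of rank $O(k/\gamma^2)$. Our rounding keeps the large singular values and estimates the rest with random signs, an idea taken from trace estimation [14].

The reduction uses the expanders of [11] and their connection with $\ell_1$ sketching [4]. Its product step is a compressed form of the gap amplification of Arora *et al.* [3]. Recovering assignments from sparse tables of code symbols, without the PCP theorem, is also the idea of OpenAI's polynomial-factor hardness proof for the closest vector problem [15]. That proof uses power sums over finite fields. We need stability over the reals and use a different argument.

## 2. Rounding a separator to low rank

Consider examples $X_1,\dots,X_N$, $N\ge2$, with labels $y_i=\pm1$. The *advantage* of a classifier $(W,b)$ is the fraction of examples it labels correctly, minus $\frac12$. We take $\mathrm{sign}(0)=1$. The *margin* of the classifier is

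$$\frac{\min_i y_i(\langle W,X_i\rangle-b)}{\|W\|_F\,\max_i\|X_i\|_F}.$$

We write $\|\cdot\|_*$ and $\|\cdot\|_{op}$ for the nuclear and spectral norms. Logarithms are binary.

**Problem 1 (Rank $(k,r)$ SVM).** *The input is a training set and numbers $k,r,\gamma$. It is promised that some classifier of rank at most $k$ has margin at least $\gamma>0$. Find a classifier of rank at most $r$ with as large an advantage as possible.*

We use the following inequality, in the form given in [17].

**Theorem 1 (Hanson–Wright).** *There is a constant $c>0$ such that, for every real square matrix $M$ and a uniformly random sign vector $g$,*

$$\Pr\left(|g^\top Mg-tr M|>u\right)\le2\exp\left(-c\min\left\{\frac{u^2}{\|M\|_F^2},\frac u{\|M\|_{op}}\right\}\right).$$

### 2.1. Rounding algorithm

Scale the data so that $\max_i\|X_i\|_F=1$, and let $s=\lfloor r/2\rfloor$. The algorithm has a parameter $\Delta\ge0$.

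1. Find $W,b$ with $\|W\|_F\le1$, $\|W\|_*\le\sqrt k$, and $y_i(\langle W,X_i\rangle-b)\ge\gamma$ for all $i$.
2. Split the SVD of $W$ as $W_0+U\Sigma V^\top$, where $W_0$ holds the $s$ largest singular values.
3. Draw independent random sign vectors $g_1,\dots,g_s$ and set
$$W'=W_0+\frac1s\sum_{j=1}^s(U\Sigma^{1/2}g_j)(V\Sigma^{1/2}g_j)^\top .$$
4. Draw $\tau$ uniformly from $[-\Delta,\Delta]$ and output $(W',b+\tau)$.

Step 1 is a convex program, and the promised separator makes it feasible. Numerical errors can be absorbed by replacing $\gamma$ with $\gamma/2$. The output is stored as a sum of at most $r$ rank-one terms, so finite precision does not increase its rank.

**Theorem 2 (Rounding).** *Let $r\ge2$ and let $\beta$ be as in (1). The following hold for an absolute constant $C$.*

*(a) Suppose that $\beta\ge C\log N$, or that $r\ge\log N$ and $\beta\ge C\sqrt{\log N}$. With $\Delta=0$, the output makes no training error with probability at least $3/4$. In particular, rank $O(\log N+(k\log N/\gamma^2)^{1/3})$ suffices.*

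*(b) Suppose that $\beta\le1$. With a suitable $\Delta$, the expected advantage is $\Omega(\beta/\log(2/\beta))$.*

**Proof:** The two norm constraints give
$$\|\Sigma\|_{op}\le\min(\sqrt k/s,\,1/\sqrt s)=\sqrt{\min(k,s)}/s .$$
Fix an example $(X,y)$ and put $M=y\,\Sigma^{1/2}U^\top XV\Sigma^{1/2}$. Then $\|M\|_F\le\|\Sigma\|_{op}$, and

$$e:=y\langle W'-W,X\rangle=\frac1s\sum_jg_j^\top Mg_j-tr M$$

has mean zero. Let $\sigma=\gamma/\beta$. Since $s\ge r/3$, the block diagonal matrix with $s$ blocks $M/s$ has Frobenius norm at most $6\sigma$ and spectral norm at most $9\sigma/\sqrt r$. By Theorem 1, for an absolute constant $c'>0$,

$$\Pr(|e|>t\sigma)\le2\exp\left(-c'\min(t^2,t\sqrt r)\right). \qquad (2)$$

Part (a) follows from $t=\beta/2$ and a union bound.

For (b), we have $\gamma\le\sigma$. Take $\Delta=(1+t)\sigma$ with $t=C'\log(2/\beta)$, where $C'\ge1$ is a large constant. Given $e$, the example is labeled correctly with probability at least

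$$\frac12+\frac{\gamma+e-(\gamma+e-\Delta)_+}{2\Delta}.$$

Integrating (2) gives
$$\mathbb E(\gamma+e-\Delta)_+\le\mathbb E(e-t\sigma)_+\le(2\sigma/c')\exp(-c't)\le\gamma/2 .$$
The expected advantage is therefore at least $\gamma/(4\Delta)=\beta/(4+4t)$. □

## 3. Sketches of sparse vectors

In Sections 3 and 4, $\|\cdot\|$ is the entrywise $\ell_1$ norm of a vector or array. For a linear map it is the induced norm, which is the largest $\ell_1$ norm of a column. A map keeps its norm when it is applied to one index of an array.

Let $h_z:\mathcal X\to V$, $z\in[D]$, be a family of maps, with $D$ divisible by 8. We call it *$K$-expanding* if

$$\sum_z|h_z(S)|\ge\tfrac78D|S|\quad\text{for all }S\subseteq\mathcal X\text{ with }|S|\le K .$$

Appending further information to the values $h_z(x)$ preserves this property. Put $E=[D]\times V$. The *sketch* of the family is the map $H:\mathbb R^{\mathcal X}\to\mathbb R^E$ given by $H\mathbf e_x=\sum_z\mathbf e_{(z,h_z(x))}$. Its norm is $D$.

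**Claim 1.** *Let the family be $K$-expanding, let $|S|\le K$, and let $U\subseteq E$. There are a set $T\subseteq S$ with $|T|\le|U|$ and a linear map $G:\mathbb R^E\to\mathbb R^S$ with $\|G\|\le2/D$ such that $G$ vanishes on vectors supported in $U$, and*
$$GH\nu=\nu-\nu|_T\quad\text{for all }\nu\in\mathbb R^S.$$
*In particular, $U=\emptyset$ gives a left inverse of $H$ on $\mathbb R^S$.*

**Proof:** Write $\mathcal N(T)=\{(z,h_z(x)):z\in[D],x\in T\}$. Choose $T\subseteq S$ to maximize $\frac34D|T|-|\mathcal N(T)\setminus U|$. The maximum is nonnegative, so $\frac78D|T|-|U|\le\frac34D|T|$. Hence $|T|\le8|U|/D\le|U|$.

By maximality, for every $S'\subseteq S\setminus T$ the set $\mathcal N(S')$ has at least $\frac34D|S'|$ elements outside $U\cup\mathcal N(T)$. Hall's theorem gives disjoint sets $E_x\subseteq\mathcal N(\{x\})\setminus(U\cup\mathcal N(T))$ of size $\frac34D$, one for each $x\in S\setminus T$.

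Define $(G_0w)(x)=D^{-1}\sum_{u\in E_x}w(u)$. This map has norm at most $1/D$. It vanishes on vectors supported in $U$, and on $H\mathbf e_x$ for $x\in T$. On $\mathbb R^{S\setminus T}$, the matrix $Q=G_0H$ is nonnegative, has diagonal $\frac34$, and has column sums at most one. Thus $\|Id-Q\|\le\frac12$, and we take $G=Q^{-1}G_0$. □

Explicit families come from [11, Theorem 3.3].

**Theorem 3 (Guruswami–Umans–Vadhan '09).** *Let $F$ be an irreducible polynomial of degree $a$ over $\mathbb F_q$, and let $\ell,d$ be positive integers. For $z\in\mathbb F_q$ and a polynomial $f$ of degree less than $a$, put*
$$h_z(f)=\big((f^{\ell^j}\bmod F)(z)\big)_{0\le j<d}\in\mathbb F_q^d .$$
*Every set $S$ of at most $\ell^d$ such polynomials satisfies $\sum_z|h_z(S)|\ge(q-(a-1)(\ell-1)d)|S|$.*

Given positive integers $a,t$ and $K\ge2$, let $P$ be the least power of two that is at least $8a\lceil\log K\rceil$. Take $\ell=P^t$, $q=P^{t+1}$ and $d=\lceil\log K/\log\ell\rceil$. We obtain an explicit $K$-expanding family on $\mathbb F_2^a$ with

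$$D\le(16a\lceil\log K\rceil)^{t+1},\qquad|V|\le DK^{1+1/t}. \qquad (3)$$

Since $\ell$ and $q$ are powers of two, the maps are $\mathbb F_2$-linear, as noted in [6].

## 4. Linear systems without sparse solutions

Let $\varphi$ be a 3CNF formula. By padding, we assume that it has $L$ variables and $L$ clauses, where $L$ is a sufficiently large power of two.

A *$(B,K)$-system* for $\varphi$ is a homogeneous integer system $Ap=0$ with $\|A\|\le B$. It has a distinguished variable $p_0$, and its other variables are partitioned into at most $B$ sets called *tables*. We require two properties.

- If $\varphi$ is satisfiable, there is a 0/1 solution with $p_0=1$ and exactly one 1 in each table.
- If $\varphi$ is unsatisfiable, then $|p_0|\le B\|Ap\|$ for every real $p$ with at most $K$ nonzero table variables.

We call $\|Ap\|$ the *residual*. The *size* of the system is the larger of the number of table variables and the number of equations. Our aim is $B=K^{o(1)}$ and size close to $K$.

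### 4.1. Recursive construction

Put $K_0=2^{\log^3L}$. Take a linear $K_0^3$-expanding family on $\mathbb F_2^L$ from (3), with $t=1$. For each clause, make a copy of the family in which the three bits of $x$ read by that clause are appended to $h_z(x)$.

The union of the copies is again linear and $K_0^3$-expanding. From now on $h_z,D,V,E,H$ refer to this union. We have $D=L^{O(1)}$ and $|V|\le K_0^7$. For large $L$ we also have $D^4\le K_0$ and $|V|^2\le2^L$. We may therefore encode pairs in $V\times V$ as strings in $\mathbb F_2^L$, and apply $h_z$ and $H$ to them.

For a dyadic interval $I\subseteq[L]$, let $\mathcal X_I$ be the set of strings supported in $I$. We define a system $\mathcal S(I)$ whose variables include an *interface* $Z\in\mathbb R^V\otimes\mathbb R^E$. For every $c\in V$ and $x\in\mathcal X_I$ it will have an *intended solution* with $Z=\mathbf e_c\otimes H\mathbf e_x$. The interface consists of $D$ tables, one for each $z$.

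If $|I|=1$, we add one table $M\in\mathbb R^V\otimes\mathbb R^{\mathcal X_I}$ and the equations $Z=(Id\otimes H)M$. The intended value of $M$ is $\mathbf e_c\otimes\mathbf e_x$.

Otherwise let $I_1,I_2$ be the halves of $I$. We add an array $Y\in\mathbb R^V\otimes\mathbb R^E\otimes\mathbb R^E$, with entries $Y(c;z_1,v_1;z_2,v_2)$ and one table for each pair $(z_1,z_2)$. We impose

$$Z(c;z,v)=\sum_{v_1+v_2=v}Y(c;z,v_1;z,v_2). \qquad (4)$$

For every pair $(z_2,z)$ we add a fresh copy of $\mathcal S(I_1)$, and require its interface to satisfy

$$Z^{z_2,z}(c';z_1,v_1)=\sum_{(c,v_2):\,h_z(c,v_2)=c'}Y(c;z_1,v_1;z_2,v_2). \qquad (5)$$

We add $D^2$ copies of $\mathcal S(I_2)$ in the same way, exchanging the subscripts 1 and 2.

For $x=x_1+x_2$ with $x_j\in\mathcal X_{I_j}$, the intended solution has $Y=\mathbf e_c\otimes H\mathbf e_{x_1}\otimes H\mathbf e_{x_2}$. Equation (4) holds because $h_z$ is linear. The copy in (5) receives its intended solution for $h_z(c,h_{z_2}(x_2))$ and $x_1$, and the other copies are treated symmetrically. Every table then contains exactly one 1.

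**Claim 2.** *Assign real values to the variables of $\mathcal S(I)$, at most $K_0$ of them nonzero, and let $e$ be the residual. There are a set $S\subseteq\mathcal X_I$ with $|S|\le K_0$ and an array $M\in\mathbb R^V\otimes\mathbb R^S$ such that*
$$\|Z-(Id\otimes H)M\|\le12^{\log|I|}\,e .$$

**Proof:** The case $|I|=1$ is immediate. Suppose that the claim holds for the two halves with factor $\lambda\ge1$.

Let $S_1$ be the union of the sets it provides for the copies of $\mathcal S(I_1)$, so $|S_1|\le D^2K_0$. Let $G_1$ be the left inverse of $H$ on $\mathbb R^{S_1}$ from Claim 1. Then $P_1=HG_1$ is a projection onto $H(\mathbb R^{S_1})$ of norm at most 2.

For fixed $z_2$, view the corresponding part of $Y$ as a matrix $Y^{z_2}$ with rows $(c,v_2)$ and columns $(z_1,v_1)$. The right sides of (5), taken over all $z$, form $(H\otimes Id)Y^{z_2}$. The map $Id-P_1$ has norm at most 3, and it annihilates the approximations of the interfaces given by induction. Summing the residuals of (5) and of the copies, we get

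$$\sum_{z_2}\|(H\otimes(Id-P_1))Y^{z_2}\|\le3\lambda e .$$

Each $Y^{z_2}$ has at most $K_0$ nonzero rows. On these rows $H$ has a left inverse of norm at most $2/D\le\frac14$. Applying it gives $\|Y-P_1Y\|\le\lambda e$, where $P_1$ acts on the second index of $Y$.

Define $S_2$ and $P_2$ symmetrically, with $P_2$ acting on the third index. Then

$$\|Y-P_1P_2Y\|\le\|Y-P_1Y\|+2\|Y-P_2Y\|\le3\lambda e .$$

We have $P_1P_2Y=(Id\otimes H\otimes H)M'$ for an array $M'$ on $V\times S_1\times S_2$. Identify $S_1\times S_2$ with $S'=S_1+S_2\subseteq\mathcal X_I$. The map on the right of (4) has norm one, and it sends $\mathbf e_c\otimes H\mathbf e_{x_1}\otimes H\mathbf e_{x_2}$ to $\mathbf e_c\otimes H\mathbf e_{x_1+x_2}$. Hence

$$\|Z-(Id\otimes H)M'\|\le e+3\lambda e\le4\lambda e. \qquad (6)$$

It remains to shrink $S'$, whose size is at most $D^4K_0^2\le K_0^3$. Apply Claim 1 to $S'$ and the set $U$ of nonzero columns of $Z$. We obtain $T\subseteq S'$ with $|T|\le K_0$, and a map $G$ with $(Id\otimes G)Z=0$. Let $M$ be the restriction of $M'$ to $V\times T$. Applying $Id\otimes G$ in (6) gives $\|M'-M\|\le8\lambda e/D$. Since $\|H\|=D$, we conclude that $\|Z-(Id\otimes H)M\|\le12\lambda e$. □

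**Proposition 1.** *A $(B_0,K_0)$-system for $\varphi$, with $B_0=2^{O(\log^2L)}$ and size $n_0\le K_0^{22}$, can be constructed in time $K_0^{O(1)}$.*

**Proof:** Take $\mathcal S([L])$ and abbreviate $w(z,v)=\sum_cZ(c;z,v)$. Call $(z,v)$ *forbidden* if the three appended bits of $v$ falsify the clause to which $z$ belongs. Add the equations $w(z,v)=0$ for all forbidden pairs, and $p_0=\sum_vw(z_0,v)$ for one fixed $z_0$. The intended solution of a satisfying assignment solves this system with $p_0=1$.

The recursion has depth $\log L$ and branching $2D^2$. There are thus $2^{O(\log^2L)}$ tables, each with at most $|V|^3$ variables, and $2^{O(\log^2L)}|V|^2$ equations. Each variable occurs in at most $3D$ equations, with coefficients $\pm1$. This gives the bounds on the size and on $\|A\|$.

Now let $\varphi$ be unsatisfiable, and take values with at most $K_0$ nonzero table variables and residual $e$. Put $\lambda=12^{\log L}\le L^4$. Summing the array of Claim 2 over $c$ gives a $K_0$-sparse vector $\nu$ with $\|w-H\nu\|\le\lambda e$.

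Let $\nu_j$ be the restriction of $\nu$ to the strings that falsify clause $j$. Let $H_j$ be the sketch of that clause's copy of the family. Claim 1 gives $\|\nu_j\|\le\|H_j\nu_j\|$. The vectors $H_j\nu_j$ together form the restriction of $H\nu$ to the forbidden pairs. Every string falsifies some clause, so

$$\|\nu\|\le\sum_j\|H_j\nu_j\|\le(\lambda+1)e .$$

The equation for $p_0$ now gives $|p_0|\le e+\lambda e+\|\nu\|\le4L^4e$. □

### 4.2. Compressed product

The size $K_0^{22}$ is far larger than $K_0$. A product step multiplies the sparsity bound by $K_0$, and a sketch keeps the overhead in size from multiplying with it.

**Claim 3.** *From a $(B,K)$-system of size $n$ one can construct a $(3B^2B_0D,\,KK_0)$-system of size at most*
$$n+2BD^2n_0(KK_0)^{1+1/t}.$$
*Here $t\ge1$ is any integer, and $D$ is given by (3) for a $KK_0$-expanding family on strings of $\lceil\log n\rceil$ bits.*

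**Proof:** Apply that family to the names of the table variables, and append to each value the name of the variable's table. Let $H$ be the resulting sketch, and let $\bar p$ be the vector of table variables. Keep the old system, and add variables $w$ with equations $w=H\bar p$. For each coordinate $u$ of $w$, add a copy of the system of Proposition 1 whose distinguished variable is $w_u$.

The coordinates of $w$ that share $z$ and an old table form a new table. Among the copies attached to one such table, we merge corresponding tables. If $\varphi$ is satisfiable, exactly one coordinate in each table of $w$ equals 1. Its copy receives the solution of Proposition 1, and the other copies receive zero. There are at most $3BDB_0$ tables, the column norms are at most $\max(B+D,B_0+1)$, and the size is as stated.

Let $\varphi$ be unsatisfiable, and take values with at most $KK_0$ nonzero table variables and residual $e$. Let $U$ consist of the coordinates $u$ whose copies have more than $K_0$ nonzero table variables. Then $|U|\le K$. For $u\notin U$, the value $|w_u|$ is at most $B_0$ times the residual of its copy. Therefore $\|H\bar p-w|_U\|\le B_0e$.

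Apply Claim 1 to the support of $\bar p$ and to $U$. It gives a set $T$ with $|T|\le K$ and
$$\|\bar p-\bar p|_T\|=\|G(H\bar p-w|_U)\|\le B_0e .$$
The old system applies to $(p_0,\bar p|_T)$, and yields $|p_0|\le B(e+BB_0e)\le2B^2B_0e$. □

**Proposition 2.** *Fix an integer $t\ge1$ and put $K=K_0^t$. A $(B,K)$-system for $\varphi$, with $B=K^{o(1)}$ and size at most $K^{1+24/t}$, can be constructed in time $K^{O(1)}$.*

**Proof:** Start from Proposition 1 and apply Claim 3 a total of $t-1$ times. In each step $D$ is polylogarithmic in $L$. Since $t$ is fixed, $B$ remains $2^{O(\log^2L)}=K_0^{o(1)}$. The final size is at most $K_0^{22+o(1)}K^{1+1/t}\le K^{1+24/t}$. □

## 5. Lower bound for low-rank SVM

### 5.1. From equations to examples

Number the rows and columns of square matrices from 0. Let $R$ be a linear map from such matrices to $\mathbb R^d$, and let $R^\top$ be its adjoint.

**Claim 4.** *Suppose that $\|R^\top\xi\|_F\le\Gamma$ for all $\xi\in[-1,1]^d$. Let $0<\mu\le\Gamma$, let $1/\eta\ge2$ be an integer, and put $J=\lceil6\ln(1/\eta)\rceil$. There is an explicit training set of $(d/\eta)^{O(J)}$ examples with the following properties.*

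*(a) If $R(W)=0$ and $W_{00}=1$, then $(W,0)$ has margin at least $\eta\mu/(10J\Gamma\|W\|_F)$.*

*(b) If $\|R(W)\|_2\ge\mu|W_{00}|$, then $(W,b)$ has advantage at most $\eta$ for every $b$.*

**Proof:** Take a 4-wise independent sample space of unbiased sign vectors in $\mathbb R^d$, of size $d^{O(1)}$ [1]. Let $s_1,\dots,s_J$ range over this space, and let $u_1,\dots,u_J$ range over $\{\eta,2\eta,\dots,1\}$. For each choice put $\xi=\sum_ju_js_j$, and include the pair of examples

$$X=R^\top\xi+y\,\theta\,\mathbf e_0\mathbf e_0^\top\quad\text{with label }y=\pm1,\qquad\theta=\eta\mu/5 .$$

Their norms are at most $2J\Gamma$, and their scores are $\langle R(W),\xi\rangle\pm\theta W_{00}$. This proves (a).

For (b), a pair that receives equal labels contributes exactly one error. It suffices to show that at most a $2\eta$ fraction of the pairs receive different labels. None do if $W_{00}=0$. Otherwise $v=R(W)$ is nonzero, and different labels require

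$$|\langle v,\xi\rangle-b|\le\theta|W_{00}|\le\eta\|v\|_2/5. \qquad (7)$$

We have $\mathbb E\langle v,s_j\rangle^2=\|v\|_2^2$ and $\mathbb E\langle v,s_j\rangle^4\le3\|v\|_2^4$. By the Paley–Zygmund inequality, $|\langle v,s_j\rangle|\ge\|v\|_2/2$ with probability at least $3/16$. So some $j$ has this property, except with probability $(13/16)^J\le\eta$.

Take the first such $j$ and fix everything except $u_j$. The possible values of $\langle v,\xi\rangle$ are at least $\eta\|v\|_2/2$ apart, so at most one of them satisfies (7). The total probability of (7) is therefore at most $2\eta$. □

### 5.2. The reduction

**Theorem 4 (Hardness).** *Fix $0<\delta<1$. For large $L$ there is an integer $\rho=2^{\Theta(\log^3L)}$, depending only on $L$ and $\delta$, with the following property. Let $k\ge1$ and $1/\eta\ge2$ be integers at most $2^{\log^4L}$, and put $r=k\rho$. From $\varphi$ one can compute, in deterministic quasi-polynomial time, a training set of square matrices of side at most $r^{1+\delta}$ and a number $\gamma$ with*

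$$\beta=\gamma r^{3/2}/\sqrt k\ \ge\ \eta\,r^{-\delta},$$

*such that:*

*(a) if $\varphi$ is satisfiable, some classifier of rank at most $k$ has margin at least $\gamma$;*

*(b) if $\varphi$ is unsatisfiable, every classifier of rank at most $r$ has advantage at most $\eta$.*

**Proof:** Take the system $A$ of Proposition 2 with $t=\lceil40/\delta\rceil$. Let $n$ be its size, and put $\rho=\lfloor K/(2B)\rfloor=K^{1-o(1)}$.

Index the rows and columns of $W$ by 0 and by the pairs $(i,a)$, where $i\in[k]$ and $a$ is a table variable. The side is at most $kn+1\le r^{1+\delta}$. The diagonal of $W$ defines $k$ vectors $p^i$, with $p^i_0=W_{00}$ and $p^i_a=W_{(i,a),(i,a)}$. Each table of $A$ defines a *block* of $W$, namely the principal submatrix on all pairs $(i,a)$ with $a$ in that table.

Let $R(W)$ list $Ap^1,\dots,Ap^k$ and the off-diagonal entries of all blocks. If $\xi$ has entries in $[-1,1]$, then the entries of $R^\top\xi$ are bounded in absolute value by 1 off the diagonal, by $kB$ at $(0,0)$, and by $B$ elsewhere on the diagonal. We may therefore apply Claim 4 with

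$$\Gamma=3Bkn,\qquad\mu=\frac{\sqrt{k/n}}{4B^2}.$$

We round $\mu$ down to a power of two, so that the data are rational.

Suppose that $\varphi$ is satisfiable, and let $p$ be the 0/1 solution. Let $\mathbf u_i$ hold the table variables of $p$ in the coordinates $(i,a)$ and be zero elsewhere, except that $\mathbf u_1$ also has a 1 in coordinate 0. Put $W=\sum_i\mathbf u_i\mathbf u_i^\top$. Then $rank(W)\le k$, $W_{00}=1$ and $\|W\|_F\le2B\sqrt k$. Each table contains a single 1, so every block is diagonal and $R(W)=0$. Claim 4(a) gives a margin

$$\gamma=\Omega\left(\frac{\eta}{JB^4\,k\,n^{3/2}}\right).$$

Since $J$ and $B$ are $K^{o(1)}$,
$$\beta=\gamma k\rho^{3/2}\ge\eta K^{-36/t-o(1)}\ge\eta\rho^{-\delta}\ge\eta r^{-\delta}.$$

Suppose that $\varphi$ is unsatisfiable and $rank(W)\le r$. Every block has rank at most $r$. In each block, keep the $r$ diagonal entries of largest absolute value and set the other diagonal entries to zero. By the Eckart–Young theorem, the Euclidean norm of the removed entries is at most the Frobenius norm of the off-diagonal part of the block. The resulting vectors $\tilde p^i$ thus satisfy
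$$\sum_i\|p^i-\tilde p^i\|_2^2\le\|R(W)\|_2^2 .$$

Together they have at most $Br\le kK/2$ nonzero table variables. So at least $k/2$ of them have at most $K$. The defining property of $A$ and the Cauchy–Schwarz inequality give

$$\frac k2|W_{00}|\le B\sum_i\|A\tilde p^i\|_1\le B\sum_i\left(\|Ap^i\|_1+B\|p^i-\tilde p^i\|_1\right)\le2B^2\sqrt{kn}\,\|R(W)\|_2 .$$

Hence $\|R(W)\|_2\ge\mu|W_{00}|$, and Claim 4(b) completes the proof. □

**Corollary 1.** *Assume that NP has no bounded-error randomized algorithms running in time $2^{\mathrm{polylog}}$ of the input length. Fix $0<\varepsilon<1/3$ and $\alpha>\varepsilon$. No randomized polynomial-time algorithm for Problem 1 has any one of the following guarantees:*

*(a) expected advantage at least $\varepsilon$ whenever $r\ge(k/\gamma^2)^{1/3-\varepsilon}$;*

*(b) expected advantage at least $r^\varepsilon\beta$ whenever $r\ge k$, $r$ is sufficiently large, and $\beta\le r^{-\alpha}$;*

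*(c) expected advantage at least $\varepsilon$ on $n\times n$ matrices whenever $k=1$ and $r\ge n^{1-\varepsilon}$.*

*Parts (a) and (b) remain true if $k$ is restricted to any fixed value, or to $k=\Theta(r^c)$ for a fixed $0<c<1$.*

**Proof:** Apply Theorem 4 with $\delta=\varepsilon/4$, and with $k$ fixed or $k=\lceil\rho^{c/(1-c)}\rceil$.

For (a) and (c), take a constant $\eta\le\varepsilon/2$. For large $L$ we have $k/\gamma^2=r^3/\beta^2\le r^{3+4\delta}$, which implies the condition in (a). The bound on the side implies the condition in (c).

For (b), take $1/\eta=\lceil r^\alpha\rceil$. Decrease $\gamma$ until $\frac12\eta r^{-\delta}\le\beta\le\eta r^{-\delta}$. This preserves the promise, and gives $\beta\le r^{-\alpha}$ and $r^\varepsilon\beta\ge2\eta$.

In each case the algorithm has expected advantage at least $2\eta$ when $\varphi$ is satisfiable. Among $O(1/\eta)$ runs, one has advantage greater than $\eta$ with probability at least $2/3$. When $\varphi$ is unsatisfiable, no classifier of rank at most $r$ does. Checking the rank and advantage of the outputs decides 3SAT in randomized quasi-polynomial time. □

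### 5.3. Extensions

When $r\le k/2$, equation (1) reads $\beta=\gamma r$. In this range a better classifier need not exist, so no complexity assumption is required.

**Proposition 3.** *For all integers $r\ge1$ and $1/\eta\ge2$, there is a training set of $2r\times2r$ matrices that is separable with margin $\Omega(\eta/(r\log(1/\eta)))$, and on which every classifier of rank at most $r$ has advantage at most $\eta$.*

**Proof:** Apply Claim 4 with $R(W)=W-W_{00}\,Id$, $\Gamma=4r$ and $\mu=\sqrt r$. Part (a) applies to $W=Id$, whose norm is $\sqrt{2r}$. If $rank(W)\le r$, the Eckart–Young theorem gives $\|R(W)\|_F\ge\sqrt r\,|W_{00}|$, so part (b) applies. □

By Theorem 2, every training set with margin $\gamma$ has a separator of rank $O(\log N+\sqrt{\log N}/\gamma)$, and Proposition 3 shows that rank $\Omega(1/\gamma)$ can be necessary. The promise of a rank-one separator therefore lowers the efficiently attainable rank from about $\gamma^{-1}$ to about $\gamma^{-2/3}$. Under the assumption of Corollary 1, it lowers the exponent no further.

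## 6. Conclusions

Assuming that NP has no randomized quasi-polynomial algorithms, we determined the worst-case exponents relating rank, margin and training accuracy in low-rank SVM. One convex program followed by randomized rounding attains them. No polynomial-time method improves them, and this includes polynomially many iterations of the cyclic and reweighting methods of [18]. Such methods may still do much better on particular data, as the experiments in [18] suggest.

The factor $r^\varepsilon$ between our bounds remains open. We also do not know whether the reduction can be made polynomial. For constant advantage, the only obstacle in our proof is the number of tables created by the recursion of Section 4.1.

## References

[1] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[2] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.

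[3] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[4] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[5] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

[6] M. Cheraghchi. Capacity achieving codes from randomness conductors. *ISIT*, 2009.

[7] V. Feldman, P. Gopalan, S. Khot and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Computing*, 2009.

[8] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.

[9] V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Computing*, 2009.

[10] V. Guruswami, X. Ren and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

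[11] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

[12] B. Khavari and G. Rabusseau. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827, 2021.

[13] L. Luo, Y. Xie, Z. Zhang and W.-J. Li. Support matrix machines. *ICML*, 2015.

[14] R. Meyer, C. Musco, C. Musco and D. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.

[15] OpenAI. Manuscript on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory, for attribution only.

[16] B. Recht, M. Fazel and P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.

[17] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.

[18] L. Wolf, H. Jhuang and T. Hazan. Modeling appearances with low-rank SVM. *CVPR*, 2007.
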